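\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,parskip,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cX}{\mathcal X}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\up}[1]{^{(#1)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Tight Bounds for Online Covering and Load Balancing\\ with Norm Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Kesselheim, Molinaro, Patton, and Singla reduced online fractional set cover and load balancing to a martingale inequality for the objective norm, and proved this inequality for three classes of norms. We determine what is possible for arbitrary monotone norms on $\R^m$: for both problems, the optimal competitive ratio is $m^{1/2-o(1)}$. The previous lower bound had exponent about $0.29$. Our construction also settles the exponent for symmetric norms on related machines, left open by Chen, Im, and Sirri. If each element lies in at most $f$ sets and $f$ is constant, we beat $\sqrt m$ by a polynomial factor for every monotone norm. For $f=2$ the optimal ratio is $\widetilde\Theta(m^{1/3})$.

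\medskip
\noindent We also strengthen the martingale inequality for structured norms. For set cover with symmetric norms, this improves $O(\log m\log f)$ to the optimal $O(\log f)$. For submodular norms, it gives the optimal ratios $(1+o(1))\ln f$ for covering and $\Theta(\log^2m)$ for load balancing.
\end{abstract}

\section{Introduction}

Set cover and load balancing are two of the basic problems of online optimization. In \emph{online fractional set cover}, the $t$-th element arrives as the collection $G_t\subseteq[m]$ of sets containing it. The algorithm must raise a vector $x\in[0,1]^m$ so that $\sum_{i\in G_t}x_i\ge1$, and finally pays $\|x\|$. A known bound $f\ge|G_t|$ is called the \emph{frequency}, and $f=2$ is vertex cover. In \emph{online fractional load balancing}, each job arrives with its sizes on $m$ machines and must be split among them at once. The cost is the norm of the final load vector. For the classical $\ell_1$ and $\ell_\infty$ objectives, logarithmic ratios have long been known \cite{AAA03,ANR95}.

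Much recent work seeks similar guarantees for other norms. Kesselheim, Molinaro, Patton, and Singla \cite{KMPS26} gave a common explanation for many of them. Their algorithm, \emph{posterior matching}, follows the conditional expectation of the offline optimum, and its cost is governed by a ``goodness'' constant $C$ of the norm. They bound this constant by $1$ for Lov\'asz extension norms, by $2$ for Orlicz norms, and by $O(\log m)$ for symmetric norms. This leaves a natural question.

\begin{quote}
\emph{Which norms admit dimension-free guarantees, and how large can the competitive ratio be when the norm is only assumed to be monotone?}
\end{quote}

We show that all symmetric norms and all submodular norms have $C=O(1)$. For arbitrary monotone norms, we show that no algorithm improves by more than a factor $m^{o(1)}$ on replacing the norm by a Euclidean one. We start with symmetric norms, where the argument is short and introduces a device used throughout: pairing a primal vector from one scenario with a dual vector from another.

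\subsection{An Illustrative Example: Symmetric Norms}\label{sec:example}

A norm is \emph{monotone} if $0\le x\le y$ implies $\|x\|\le\|y\|$. All our norms are monotone, and we write $\|v\|_*=\max\{\ip vx:x\ge0,\ \|x\|\le1\}$ for the dual norm.

\begin{definition}[{\cite[Definition 2.4]{KMPS26}}]
A norm is \emph{$C$-good} if every $[0,1]^m$-valued martingale $(X\up t)_{t=0}^T$ with $\|X\up T\|\le B$ almost surely satisfies
\[
\E\|(M-\varepsilon\one)^+\|\le CB\ln(1/\varepsilon)\quad\text{for all }\varepsilon\in(0,1],\qquad\text{where }M_i:=\max_tX_i\up t.
\]
\end{definition}

Let $S_\delta=\{i:M_i\ge\delta\}$. Since $(M-\varepsilon\one)^+=\int_\varepsilon^1\one_{S_\delta}\,d\delta$, it suffices, as in \cite{KMPS26}, to prove
\begin{equation}\label{eq:weak}
\E\|\one_{S_\delta}\|\le CB/\delta\qquad\text{for all }\delta\in(0,1].
\end{equation}

Suppose the norm is \emph{symmetric}, that is, invariant under permuting coordinates. Put $S=S_\delta$. Doob's inequality says that $\delta\Pr[i\in S]\le\E[X_i\up T\one_{i\in S}]$. Summing over $i$ gives
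\begin{equation}\label{eq:doob}
\delta\,\E|S|\le\E\ip{X\up T}{\one_S}\le B\,\E\|\one_S\|_*.
\end{equation}
Averaging over the permutations of a set $A$ gives the classical identity $\|\one_A\|\,\|\one_A\|_*=|A|$. Both factors are nondecreasing functions of $|A|$, so $\|\one_A\|\,\|\one_{A'}\|_*\le\max\{|A|,|A'|\}$ for any two sets. Taking $A$ and $A'$ to be independent copies of $S$, we get
\[
\E\|\one_S\|\cdot\E\|\one_S\|_*\le2\,\E|S|\overset{\eqref{eq:doob}}{\le}\frac{2B}{\delta}\,\E\|\one_S\|_*.
\]
Hence \eqref{eq:weak} holds with $C=2$.

\subsection{Our Contributions and Technical Overview}

\subsubsection{Framework}

Throughout, $m,f\ge2$, adversaries are oblivious, and competitive ratios have no additive term. Priors over inputs are finitely supported, and $\cF_t$ denotes the history up to time $t$. We use two results of \cite{KMPS26}.

\begin{fact}[{\cite[Theorem A.1]{KMPS26}}]\label{fact:minimax}
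Consider an online problem with a fixed horizon, compact sets of feasible actions and action sequences, and costs continuous in the actions. If every finitely supported prior admits an algorithm of expected cost at most $\alpha\,\E[\OPT]$, then some randomized algorithm is $\alpha$-competitive on every input.
\end{fact}

\begin{fact}[{\cite[Theorems 2.5 and 4.3]{KMPS26}, with minimax and doubling}]\label{fact:good}
Let $C\ge1$. Fractional set cover with a $C$-good norm has an $O(C\log f)$-competitive algorithm. If $\|e_i\|=1$ for all $i$ and the dual norm is $C$-good, then fractional load balancing has an $O(C\log m)$-competitive algorithm.
\end{fact}

\subsubsection{Results}

Table~\ref{tab} compares our bounds with the best earlier ones that we know.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Norms}&\textbf{Problem}&\textbf{Earlier}&\textbf{This paper}\\
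\midrule
Monotone&Load balancing&$\Omega(m^{0.292})$, $O(\sqrt m)$&at least $m^{1/2-o(1)}$\\
Monotone&Set cover&$O(\sqrt m)$&at least $m^{1/2-o(1)}$\\
Monotone&Vertex cover&$O(\sqrt m)$&$\widetilde\Theta(m^{1/3})$\\
Symmetric&$N$ related machines&$\Omega(\log^{0.292}N)$, $O(\sqrt{\log N})$&at least $(\log N)^{1/2-o(1)}$\\
Symmetric&Set cover&$O(\log m\log f)$&$\Theta(\log f)$\\
Submodular&Covering LPs&subclasses only&$(1+o(1))\ln f$\\
Submodular&Load balancing&subclasses only&$\Theta(\log^2m)$\\
\bottomrule
\end{tabular}
\caption{Competitive ratios, in the worst case over each class of norms.}\label{tab}
\end{table}

\textbf{Arbitrary monotone norms.} Euclidean approximation gives ratio $O(\sqrt m)$ for both problems (Appendix~\ref{app:john}). In the other direction, Chen, Im, and Sirri \cite{CIS26} constructed a recursive allocation game that forces ratio $m^\alpha$, where $\alpha=\log_4(3/2)\approx0.2925$. Our main result shows that the right exponent is $1/2$.

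\begin{theorem}\label{thm:main}
For every $m$ and every integer $b\ge1$, there is a monotone norm on $\R^m$ for which every randomized fractional algorithm has competitive ratio at least
\[
2^{-6b^2}\,m^{1/2-1/b},
\]
both for set cover with frequency $2^{b^2}$ and for load balancing. For $b=\lceil(\log_2m)^{1/3}\rceil$, this is $\sqrt m\cdot2^{-O(\log^{2/3}m)}$.
\end{theorem}

The offline solutions in the proof are integral, so the bound also holds for the integral problems.

\textbf{Related machines.} In this model a job of size $p$ must be placed on a single machine, where it adds load $p/s$ if the speed is $s$. For symmetric norms on $N$ machines, \cite{CIS26} proves the bounds $O(\sqrt{\log N})$ and $\Omega((\log N/\log\log N)^\alpha)$, and leaves the gap open. Their upper bound has the correct exponent.

\begin{theorem}\label{thm:related}
For infinitely many $N$, there are $N$ related machines and a symmetric norm for which every randomized algorithm has competitive ratio at least $(\log N)^{1/2-o(1)}$.
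\end{theorem}

\textbf{Bounded frequency.} In Theorem~\ref{thm:main}, the frequency grows as the exponent approaches $1/2$. This is necessary.

\begin{theorem}\label{thm:freq}
Let $\gamma_f=\frac12(1-3^{1-f})$. For every monotone norm, set cover with frequency $f$ has a deterministic integral algorithm that is $O(f^{7/2}m^{\gamma_f}\log^{5/2}m)$-competitive against the fractional optimum. For $f=2$, where $\gamma_2=1/3$, some monotone norm forces ratio $\Omega(m^{1/3})$ even on randomized fractional algorithms.
\end{theorem}

\textbf{Symmetric and submodular norms.} A norm is \emph{submodular} \cite{PRS23} if $\|x\vee y\|+\|x\wedge y\|\le\|x\|+\|y\|$ for all $x,y\ge0$, where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum. The class contains the Lov\'asz extension norms and the $\ell_p$ norms, and is closed under sums and rescaling of coordinates.

\begin{theorem}\label{thm:good}
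Every symmetric norm is $2$-good, and every submodular norm is $4$-good.
\end{theorem}

By Fact~\ref{fact:good}, both classes admit ratio $O(\log f)$ for fractional set cover, which is optimal already for $\ell_1$. Section~\ref{sec:submod} sharpens and extends the submodular case. In contrast, Theorem~\ref{thm:main} and Fact~\ref{fact:good} show that some monotone norms require $C\ge m^{1/2-o(1)}$.

\subsubsection{Cross-intersections as the common theme}

Think of a scenario $\omega$ as carrying an offline solution $X_\omega\subseteq[m]$ and a dual witness $V_\omega\subseteq[m]$ that charges the algorithm. The norm must be fixed before the scenario is drawn. A lower bound therefore needs $X_\omega\cap V_{\omega'}$ to be small for \emph{every} pair $\omega,\omega'$.

Hashing the entire history achieves this in dimension cubic in the ratio. To get a nearly quadratic dimension, we arrange time as a tree, so that each request depends on only a short part of the history. Reed--Solomon fingerprints of these short histories collide rarely for every pair of scenarios, with no union bound needed.

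Small cross-intersections also help the algorithm. They imply that a small family of cuts separates solutions from witnesses. We apply posterior matching to the cut, and use the cut to lower the frequency.

\subsection{Limitations and Open Problems}

As in \cite{KMPS26}, our upper bounds use minimax and come with no bound on running time. We do not determine the exponent for fixed $f\ge3$. Theorems~\ref{thm:main} and~\ref{thm:freq} place it between $\frac12-O(1/\sqrt{\log f})$ and $\gamma_f$. We also do not know whether the factor $m^{o(1)}$ in Theorem~\ref{thm:main} can be removed.

\subsection{Further Related Work}

Online algorithms for symmetric norms and their compositions were developed in \cite{KMS23,KMS24,KMPS25}, and \cite[Section 1.5]{KMS24} raises the question of covering with general monotone norms. For \emph{load balancing} on unrelated machines with symmetric norms, \cite{CIS26} already obtains $O(\log m)$, even integrally, and reports an independent proof by the authors of \cite{KMPS26}. Theorem~\ref{thm:good} reproves the fractional case, which we do not claim as new. The analysis in \cite{CIS26} also works with the norms of indicator vectors. For covering LPs, Gupta and Nagarajan \cite{GN14} obtain $O(\log f)$ for linear objectives, and Nagarajan and Shen \cite{NS17} give logarithmic bounds for sums of $\ell_p$ norms.

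Several of our tools have precedents. Charging an algorithm for a randomly abandoned option is the idea behind the lower bounds of \cite{ANR95,ABFP13}. Polynomial growth of martingale constants under iterated composition of norms appears in work of Qiu \cite{Qiu12}. Encoding histories so that they stay apart after diverging is the idea of tree codes \cite{Sch96}. Section~\ref{sec:related} adapts the simulation of \cite{CIS26} to our instance. For $k=1$, Lemma~\ref{lem:sep} is Yannakakis's separation of cliques from stable sets \cite{Yan91}. Our proof combines Pajor's counting argument \cite{Paj85} with the halving method used for partial concept classes in \cite{AHHM21}.

\section{Lower Bounds for Monotone Norms}

The lower bounds in this section all come from the following structure.

\begin{definition}\label{def:game}
A \emph{$(T,f,k)$-game} on $[m]$ consists of disjoint \emph{blocks} of $f$ coordinates each, together with a finitely supported random scenario $\omega$. Each scenario specifies distinct blocks $G_1,\dots,G_T$ and two sets $X_\omega,V_\omega$, each consisting of one coordinate from every $G_t$. We require $k\ge1$ and the following.
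\begin{enumerate}
\item[(i)] Conditioned on $G_1,\dots,G_t$, the element of $V_\omega\cap G_t$ is uniform in $G_t$.
\item[(ii)] $|X_\omega\cap V_{\omega'}|\le k$ for all scenarios $\omega,\omega'$.
\end{enumerate}
The norm of the game is $\|x\|:=\max\{\|x\|_\infty,\ \max_\omega\sum_{i\in V_\omega}|x_i|\}$.
\end{definition}

\begin{lemma}\label{lem:game}
On the elements $G_1,\dots,G_T$, every online fractional set cover algorithm has expected cost at least $T/f$, while $\|\one_{X_\omega}\|\le k$. For load balancing with the same norm, every algorithm has competitive ratio at least $T/(2fk)$.
\end{lemma}

\begin{proof}
By (i), the expected mass on $V_\omega\cap G_t$ just after step $t$ is at least $1/f$. Mass never decreases, so $\E\|x\|\ge\E\sum_{i\in V_\omega}x_i\ge T/f$. The bound on $\|\one_{X_\omega}\|$ is (ii).

For load balancing, give job $t$ size $1$ on $G_t$ and size $m$ elsewhere, so that $\OPT\le k$. If an algorithm produces loads $L$, the total job mass it places outside the intended blocks is at most $\|L\|_1/m\le\|L\|_\infty\le\|L\|$. Redirect this mass into the intended blocks as it arrives. Since $\|e_i\|=1$, the result is an online cover of cost at most $2\|L\|$. Hence $\E\|L\|\ge T/(2f)$.
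\end{proof}

\subsection{Warm-up: Vertex Cover}\label{sec:vc}

We first prove the lower bound in Theorem~\ref{thm:freq}. Let $D=\lfloor(m/2)^{1/3}\rfloor$. We use the coordinates $[D]^3\times\{0,1\}$, and a block is obtained by fixing the first three entries. Fix a hash value $h(z,j)\in[D]$ for each binary string $z$ of length less than $D$ and each $j\in[D]$.

The scenario $\omega\in\{0,1\}^D$ is uniform. In round $s=1,\dots,D$, we present the $D$ blocks
\[
\{(s,j,h(\omega_{<s},j))\}\times\{0,1\},\qquad j\in[D].
\]
From each of them, $X_\omega$ takes the coordinate ending in $\omega_s$, and $V_\omega$ takes the other. Property (i) holds because the first $s$ rounds depend only on $\omega_{<s}$.

For (ii), note that $X_\omega\cap V_\omega=\emptyset$, and let $\omega\ne\omega'$ first differ at $s$. Earlier rounds contribute nothing to $X_\omega\cap V_{\omega'}$, and round $s$ contributes $D$. Later rounds contribute at most the number $W$ of hash collisions in those rounds. For uniformly random $h$, there are at most $D^2$ potential collisions, which are independent and have probability $1/D$ each. Therefore
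\[
\Pr[W>4D]\le e^{-4D}\,\E e^W\le e^{(e-5)D}<4^{-D}.
\]
By a union bound, some $h$ has $W\le4D$ for all pairs. This gives a $(D^2,2,5D)$-game, and Lemma~\ref{lem:game} yields ratio at least $D/10=\Omega(m^{1/3})$.

\subsection{Extension to Larger Frequencies via Reed--Solomon Codes}\label{sec:rs}

The warm-up spends one factor $D$ of the dimension on time, one on the hash value, and one on the index $j$ that makes the union bound work. We now remove the third factor.

\textbf{Scenarios.} Let $d\ge2$ be a power of two, and put $n=b^2$ and $q=d^b$. Take the complete ordered $d$-ary tree of depth $n$. Its $T=d^n=q^b$ leaves, from left to right, are the time steps. A scenario $\omega$ assigns an independent uniform bit to each non-root node.

The \emph{path} of a node $u$ consists of $u$ and its ancestors, excluding the root. The \emph{history} of $u$ lists, in a fixed order, the bits on all left siblings of the nodes on its path. It has fewer than $nd$ bits, and its length depends only on $u$. Let $p_{\omega,u}\in\F_q[z]$ be the polynomial with these bits as coefficients. Two different histories of $u$ give polynomials that agree at fewer than $nd$ points.

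\textbf{Hashes.} For each node whose depth is in $\{0,b,\dots,n-b\}$, label its $q$ descendants $b$ levels below bijectively by $\F_q$. Write $\lambda(u)$ for the label of $u$. For a leaf $t$, let $u_j$ be its ancestor at depth $jb$, so that $u_0$ is the root and $u_b=t$. Define
\[
h_\omega(t):=\big(p_{\omega,u_{j-1}}(\lambda(u_j))\big)_{j=1}^b\in\F_q^b.
\]
For a fixed scenario, the first $j$ entries depend on $t$ only through $u_j$.

\textbf{The game.} The coordinates are $[T]\times\F_q^b\times\{0,1\}^n$, so there are $2^nT^2$ of them. A block is obtained by fixing the first two entries. At time $t$ we present
\[
G_t=\{t\}\times\{h_\omega(t)\}\times\{0,1\}^n.
\]
Let $\sigma_\omega(t)\in\{0,1\}^n$ list the bits on the path of $t$. From $G_t$, the set $X_\omega$ takes the coordinate ending in $\sigma_\omega(t)$. The set $V_\omega$ takes the coordinate ending in the bitwise complement of $\sigma_\omega(t)$.

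\begin{claim}\label{claim:rs}
This is a $(T,2^n,k)$-game with $k=q(2nd)^b$.
\end{claim}

We first deduce the theorem from the claim.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $m<2^{3n}$, the stated bound is less than $1$. Otherwise, let $d\ge2$ be the largest power of two with $2^nd^{2n}\le m$, and leave any extra coordinates outside the blocks. Maximality of $d$ gives $T\ge2^{-3n/2}\sqrt m$. Also,
\[
k=(2b^2)^b\,d^{2b}\le4^n\,m^{1/b}.
\]
By Lemma~\ref{lem:game}, both competitive ratios are at least $T/(2^{n+1}k)\ge2^{-6n}m^{1/2-1/b}$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{claim:rs}]
The hash of a leaf $s$ reads only bits on nodes all of whose leaves precede $s$. If $s\le t$, no such node is on the path of $t$. Thus $\sigma_\omega(t)$ is uniform and independent of $G_1,\dots,G_t$, which proves (i).

For (ii), fix $\omega$ and $\omega'$. Say that a node $u$ at depth $jb$ \emph{survives} if
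\begin{itemize}
\item $\omega$ and $\omega'$ differ at every node on the path of $u$, and
\item the first $j$ hash entries of the leaves below $u$ are the same under $\omega$ and $\omega'$.
\end{itemize}
Let $s_j$ be the number of survivors at depth $jb$. Then $s_0=1$ and $s_b=|X_\omega\cap V_{\omega'}|$. Every survivor at depth $(j+1)b$ descends from a survivor at depth $jb$.

The key observation is that \emph{at each depth, every survivor except possibly the leftmost has different histories under $\omega$ and $\omega'$}. Indeed, let $u$ and $u'$ be survivors of equal depth, with $u$ to the left of $u'$. Where their paths split, the path of $u$ contains a left sibling $c$ of a node on the path of $u'$. The two scenarios differ at $c$ because $u$ survives, and the bit at $c$ belongs to the history of $u'$.

Now let $u$ be a survivor with different histories. A descendant $w$ that is $b$ levels below $u$ can survive only if $p_{\omega,u}(\lambda(w))=p_{\omega',u}(\lambda(w))$. This holds for fewer than $nd$ such descendants. The leftmost survivor has only $q$ descendants at that depth in total. Hence
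\[
s_{j+1}\le q+nd\cdot s_j,
\]
and induction gives $s_j\le q(2nd)^j$.
\end{proof}

\subsection{Extension to Related Machines}\label{sec:related}

Following \cite{CIS26}, we represent each coordinate by a class of machines and each request by a batch of jobs. Earlier classes will have too little capacity for the batch. Later classes will be too slow for its indivisible jobs.

\begin{proof}[Proof of Theorem~\ref{thm:related}]
Take a game from Section~\ref{sec:rs}, on exactly $m=2^nT^2$ coordinates, with $T/(fk)\ge m^{1/2-o(1)}$. Number the coordinates so that the blocks are consecutive intervals, and let $\beta(g)$ be the index of the block containing $g$. Put $P=m^2$ and $K=P^2$. Class $g\in[m]$ consists of $K^{2g}$ machines of speed $P^{\beta(g)}K^{-g}$. Writing $\mathrm{Top}_r$ for the sum of the $r$ largest entries, define
\[
\Psi(L):=\|y(L)\|,\qquad y_g(L):=K^{-g}\,\mathrm{Top}_{K^{2g}}(L).
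\]
This is a monotone symmetric norm, and $\Psi(L)\ge y_g(L)$ for every $g$.

Consider a request for block $\beta$, whose last coordinate is $a$. We replace it by a batch of $K^{2a}$ equal jobs of total size $P^\beta$. Placing a fraction $\varphi$ of this batch on class $g$ adds total load
\begin{equation}\label{eq:load}
\varphi\,P^{\beta-\beta(g)}K^g
\end{equation}
to that class.

\emph{Offline cost.} Spread each batch evenly over the class $g$ that $X_\omega$ selects in its block. This is possible because $K^{2g}$ divides $K^{2a}$, and it puts load $K^{-g}$ on each machine of the class. Hence, for every $i$,
\[
y_i\le\sum_{g\in X_\omega}K^{-|g-i|}\le\one_{i\in X_\omega}+\frac2{K-1}.
\]
It follows that $\OPT\le k+2m/(K-1)\le2k$.

\emph{Online cost.} Let $L$ be the algorithm's final load vector, and suppose it puts a fraction $\varphi$ of the batch for block $\beta$ on class $g$. We apply \eqref{eq:load} in three cases.
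\begin{itemize}
\item If $\beta(g)=\beta$, then $y_g\ge\varphi$.
\item If $\beta(g)<\beta$, then $y_g\ge P\varphi$.
\item If $\beta(g)>\beta$, these jobs occupy at most $K^{2a}$ machines. Since $g-a\ge\beta(g)-\beta\ge1$, we get $y_a\ge\varphi P^{\beta-\beta(g)}K^{g-a}\ge P\varphi$.
\end{itemize}
In the last two cases $\varphi\le\Psi(L)/P$. There are at most $m^2=P$ pairs of a batch and a class, so the misplaced fractions sum to at most $\Psi(L)$. Redirecting them into the requested blocks gives an online fractional cover of cost at most $\|y(L)\|+\Psi(L)=2\Psi(L)$. By Lemma~\ref{lem:game}, $\E\Psi(L)\ge T/(2f)$.

The ratio is therefore at least $T/(4fk)\ge m^{1/2-o(1)}$. The number of machines is $N\le2m^{8m}$, so $m\ge(\log N)^{1-o(1)}$.
\end{proof}

\section{Online Set Cover with Bounded Frequency}

We now prove the upper bound in Theorem~\ref{thm:freq}. Let $\cX=\{X\subseteq[m]:\|\one_X\|\le1\}$. Call a sequence $G_1,G_2,\dots$ \emph{admissible} if some $X\in\cX$ meets all its members. Let $R_f$ be the least worst-case cost of a deterministic integral algorithm on admissible sequences of frequency at most $f$. Clearly $R_1\le1$. The key step is the following recursion, where $\ell:=\lceil\log_2(m+1)\rceil$.

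\begin{lemma}\label{lem:rec}
For every $f\ge2$ and $\theta>0$,
\[
R_f\le f\Big(2+2\ell\sqrt{\theta fm}+2f\ell^3R_{f-1}/\theta\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:freq}]
If $R\ge\max\{1,R_{f-1}\}$, then choosing $\theta=(f\ell^4R^2/m)^{1/3}$ gives $R_f\le6(f\ell)^{5/3}(mR)^{1/3}$. Since $\gamma_1=0$ and $\gamma_f=(1+\gamma_{f-1})/3$, induction yields
\[
R_f\le15(f\ell)^{5/2}m^{\gamma_f}.
\]
This holds for every scaling of the norm, so guessing the integral optimum by doubling loses only a constant factor. Rounding at the threshold $1/f$ shows that the integral optimum is at most $f$ times the fractional one. The lower bound was proved in Section~\ref{sec:vc}.
\end{proof}

\subsection{Posterior Matching on Cuts}

We need a combinatorial lemma, whose proof we postpone.

\begin{lemma}\label{lem:sep}
Let $\cX,\cV$ be families of subsets of $[m]$ with $|X\cap V|\le k$ for all $X\in\cX$ and $V\in\cV$. There is a family $\cU$ with $\ln|\cU|\le k\ell^2$ such that every disjoint pair $(X,V)\in\cX\times\cV$ has a cut $U\in\cU$ with $X\subseteq U$ and $U\cap V=\emptyset$.
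\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:rec}]
Coordinates with $\|e_i\|>1$ lie in no member of $\cX$, so we discard them. We also ignore repeated elements. There are then finitely many sequences and finitely many deterministic algorithms.

\textbf{Minimax.} For each $S\subseteq[m]$, fix $v_S\ge0$ with $\|v_S\|_*\le1$ and $\ip{v_S}{\one_S}=\|\one_S\|$. Consider the finite game in which the adversary chooses an admissible sequence and a hidden vector $v\in\{v_S\}_S$. The algorithm pays $\ip v{\one_A}$ for its final cover $A$.

Let $W$ be the value of this game. The purchase probabilities $x_i$ of an optimal mixed strategy form an online fractional cover with $\ip{v_S}x\le W$ for every $S$. Buying $i$ once $x_i\ge1/f$ is a deterministic algorithm, and its final cover $S$ satisfies $\|\one_S\|\le f\ip{v_S}x\le fW$. Thus $R_f\le fW$. By von Neumann's theorem, to bound $W$ it suffices to bound the expected payment against a known joint distribution of the sequence and $v$.

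\textbf{Witnesses and cuts.} For each sequence, fix a set $X\in\cX$ that covers it. Let $\cK=\{2,4,\dots,2^\ell\}$, and define the random sets $V_k=\{i\notin X:v_i>1/k\}$ for $k\in\cK$. Since $v_i\le\|e_i\|\le1$, every $i\notin X$ satisfies $v_i\le1/m+\sum_k(2/k)\one_{i\in V_k}$. Together with $\ip v{\one_X}\le1$, this gives
\begin{equation}\label{eq:layers}
\ip v{\one_A}\le2+\sum_{k\in\cK}\frac2k\,|A\cap V_k|\qquad\text{for every }A\subseteq[m].
\end{equation}
Every $X'\in\cX$ has $\ip v{\one_{X'}}\le1$, and hence $|X'\cap V_k|\le k$. Apply Lemma~\ref{lem:sep} to $\cX$ and the possible values of $V_k$. We get a family $\cU_k$ and a random cut $U_k\in\cU_k$ that contains $X$ and avoids $V_k$. Let
\[
\pi_{k,U}\up t:=\Pr[U_k=U\mid\cF_t].
\]

\textbf{The algorithm.} For each $k\in\cK$ and $U\in\cU_k$, we simulate a copy of the optimal algorithm for frequency $f-1$. Let $A_{k,U}\up t$ be its cover after time $t$. When $G_t$ arrives, we do the following.
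\begin{enumerate}
\item Choose $i_t\in G_t$ with $\Pr[i_t\in X\mid\cF_t]\ge1/f$. Buy it if $\Pr[i_t\in V_k\mid\cF_t]\le\theta k$ for all $k\in\cK$.
\item Pass $G_t\cap U$ to every copy $(k,U)$ with $G_t\not\subseteq U$ and $\pi_{k,U}\up t>0$. Then buy every $i$ with $y_i\up t\ge1/f$, where
\[
y\up t:=\sum_{k\in\cK}\frac1{\theta k}\sum_{U\in\cU_k}\Big(\max_{s\le t}\pi_{k,U}\up s\Big)\one_{A_{k,U}\up t}.
\]
\end{enumerate}
Each copy receives sets of size at most $f-1$. Its input is admissible, because $\pi_{k,U}\up t>0$ implies that some member of $\cX$ inside $U$ meets all of $G_1,\dots,G_t$. So each copy has cost at most $R_{f-1}$.

To check feasibility, suppose Step 1 does not buy $i_t$. Then for some $k$,
\[
\Pr[G_t\not\subseteq U_k\mid\cF_t]\ge\Pr[i_t\in V_k\mid\cF_t]>\theta k.
\]
Each copy that receives $G_t\cap U$ covers it. Therefore $\sum_{i\in G_t}y_i\up t\ge1$, and Step 2 covers $G_t$.

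\textbf{Cost of Step 1.} Let $A$ be the set of coordinates bought in Step 1, and fix $k$. Condition on the first time that Step 1 buys $i$. The two inequalities in that step give
\[
\Pr[i\in A\cap V_k]\le\theta k\Pr[i\in A]\le\theta kf\Pr[i\in X].
\]
Multiply this by the trivial bound $\Pr[i\in A\cap V_k]\le\Pr[i\in V_k]$ and sum over $i$. If $X'$ is an independent copy of $X$, we obtain
\[
\sum_i\Pr[i\in A\cap V_k]^2\le\theta kf\,\E|X'\cap V_k|\le\theta fk^2.
\]
By Cauchy--Schwarz, $\E|A\cap V_k|\le k\sqrt{\theta fm}$. By \eqref{eq:layers}, the expected payment for Step 1 is at most $2+2\ell\sqrt{\theta fm}$.

\textbf{Cost of Step 2.} By Doob's inequality, a $[0,1]$-valued martingale of mean $\mu$ has expected maximum at most $\mu+\mu\ln(1/\mu)$. Summing over cuts and bounding the entropy, as in \cite[Section 1.1]{KMPS26}, gives
\[
\E\sum_{U\in\cU_k}\max_t\pi_{k,U}\up t\le1+\ln|\cU_k|\le2k\ell^2.
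\]
Hence the final vector $y$ has $\E\|y\|\le2\ell^3R_{f-1}/\theta$. Since $y\up t$ is nondecreasing, the payment for Step 2 is at most $f\|y\|$. Adding the two payments proves the lemma.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sep}}

Let $\cP$ be a collection of disjoint pairs from $\cX\times\cV$. For $i\in[m+1]$, let $\Phi_i(\cP)$ count the sets $J\subseteq\{i,\dots,m\}$ such that $J\subseteq X\cap V'$ for some $(X,V),(X',V')\in\cP$. If $\cP$ is nonempty, then $1\le\Phi_i(\cP)\le(m+1)^k$.

Let $\cP^{\rm in}$ and $\cP^{\rm out}$ consist of the pairs in $\cP$ with $i\in X$ and with $i\in V$, respectively. Then
\begin{equation}\label{eq:pajor}
\Phi_{i+1}(\cP^{\rm in})+\Phi_{i+1}(\cP^{\rm out})\le\Phi_i(\cP).
\end{equation}
Indeed, a set $J$ counted by either term on the left is also counted on the right. If $J$ is counted by both terms, then $J\cup\{i\}$ is counted on the right as well: take $X$ from $\cP^{\rm in}$ and $V'$ from $\cP^{\rm out}$.

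To build the cut for a target pair, start with the collection $\cP$ of all disjoint pairs and scan $i=1,\dots,m$. At step $i$, call the side (in or out) with the smaller term in \eqref{eq:pajor} \emph{light}, breaking ties in a fixed way. If the target belongs to the light subcollection, \emph{mark} $i$, put $i$ on the light side of the cut, and replace $\cP$ by that subcollection. Otherwise, put $i$ on the other side and keep $\cP$.

The target always stays in $\cP$, so each placement is consistent with it. The potential $\Phi_i(\cP)$ never increases, and it drops by a factor of at least two at each mark. Thus there are at most $k\ell$ marks. The marked positions determine the whole run, so at most $(m+1)^{k\ell}\le e^{k\ell^2}$ cuts arise. \qed

\section{Online Covering and Load Balancing with Submodular Norms}\label{sec:submod}

\subsection{Covering LPs}

In an online covering LP, constraints $\ip{a_t}x\ge1$ arrive one at a time, where $a_t\ge0$ has at most $f$ nonzero entries. The vector $x\ge0$ may only increase. In order to apply Fact~\ref{fact:minimax}, we fix a horizon and a positive lower bound on the nonzero coefficients, which lets us truncate $x$ to a box. The ratio depends on neither.

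\begin{theorem}\label{thm:cover}
For every submodular norm and every $\kappa>1$, online covering LPs have a fractional algorithm with competitive ratio $\ln(\kappa^2f)/(1-1/\kappa)^2$. For $\kappa=2+\ln f$, this is $(1+o(1))\ln f$ as $f\to\infty$.
\end{theorem}

The leading constant is optimal already for $\ell_1$ (Appendix~\ref{app:lower}).

\textbf{Trimmed posterior matching.} For a random vector $X\ge0$ and $\varepsilon\in(0,1]$, define
\[
Y_i\up t:=\max\big\{z\ge0:\E[\min\{X_i,z/\varepsilon\}\mid\cF_t]\ge z\big\},\qquad Z_i\up t:=\max_{0\le s\le t}Y_i\up s.
\]
Directly from the definition, for every $u>0$,
\begin{equation}\label{eq:trim}
z:=\E[\min\{X_i,u\}\mid\cF_t]\ge\varepsilon u\quad\Longrightarrow\quad Y_i\up t\ge z.
\end{equation}

\begin{lemma}\label{lem:trim}
For every submodular norm and $\kappa>1$, we have $\displaystyle\E\|Z\up T\|\le\frac{\ln(\kappa/\varepsilon)}{1-1/\kappa}\,\E\|X\|$.
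\end{lemma}

We derive the two theorems first.

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Fix a prior, let $X$ be the offline optimum, and put $\varepsilon=1/(\kappa f)$. Apply \eqref{eq:trim} with $u=1/a_{ti}$ for each $i$ in the support of $a_t$. Whether or not its hypothesis holds, we get $a_{ti}Y_i\up t\ge\E[\min\{a_{ti}X_i,1\}\mid\cF_t]-\varepsilon$. Since $X$ is feasible, summing gives $\ip{a_t}{Y\up t}\ge1-1/\kappa$. So $Z\up t/(1-1/\kappa)$ is a feasible online solution. Lemma~\ref{lem:trim} and Fact~\ref{fact:minimax} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:good}]
Symmetric norms were treated in Section~\ref{sec:example}. For a submodular norm, take $X=X\up T$ and $u=1$ in \eqref{eq:trim}. Whenever $M_i\ge\varepsilon$, we get $Z_i\up T\ge M_i$. As $M_i\le1$, it follows that $(M-\varepsilon\one)^+\le(1-\varepsilon)Z\up T$. Lemma~\ref{lem:trim} with $\kappa=2$ gives
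\[
\E\|(M-\varepsilon\one)^+\|\le2(1-\varepsilon)\ln(2/\varepsilon)\,B\le4\ln(1/\varepsilon)\,B,
\]
where we used $1-\varepsilon\le\ln(1/\varepsilon)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trim}]
Put $Z\up{-1}=0$, and move from $Z\up{t-1}$ to $Z\up t$ by raising coordinates one at a time, in index order. Let $\mu_{t,i}$ be the measure on $(Z_i\up{t-1},Z_i\up t]$ that assigns to each interval the increase in the norm while coordinate $i$ crosses it. This measure is determined by $\cF_t$. The total mass of all these measures is $\|Z\up T\|$.

We claim that, in every scenario and for every vector $w\ge0$,
\begin{equation}\label{eq:below}
\sum_{t,i}\mu_{t,i}\big((0,w_i]\big)\le\|w\|.
\end{equation}
Consider a move from $x$ to $x'$ that raises only coordinate $i$ and has $x'_i\le w_i$. The vectors $x$ and $x'\wedge w$ have maximum $x'$ and minimum $x\wedge w$. Submodularity therefore gives
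\[
\|x'\|-\|x\|\le\|x'\wedge w\|-\|x\wedge w\|.
\]
Along the whole process, $\|x\wedge w\|$ is nondecreasing and at most $\|w\|$. Summing over these moves proves \eqref{eq:below}.

Next, every $r\ge0$ satisfies
\[
\min\{r,1/\varepsilon\}\le\frac1\kappa+\int_\varepsilon^\kappa\one_{\theta r\ge1}\,\frac{d\theta}{\theta^2},
\]
with equality when $r\ge1/\kappa$. Every $z\in(Z_i\up{t-1},Z_i\up t]$ is at most $Y_i\up t$, and so has $\E[\min\{X_i/z,1/\varepsilon\}\mid\cF_t]\ge1$. Taking $r=X_i/z$, we obtain
\[
1-\frac1\kappa\le\int_\varepsilon^\kappa\Pr[z\le\theta X_i\mid\cF_t]\,\frac{d\theta}{\theta^2}.
\]
Integrate against $\mu_{t,i}$, sum over $t$ and $i$, and take expectations. Using \eqref{eq:below} with $w=\theta X$,
\[
\Big(1-\frac1\kappa\Big)\E\|Z\up T\|\le\int_\varepsilon^\kappa\E\sum_{t,i}\mu_{t,i}\big((0,\theta X_i]\big)\frac{d\theta}{\theta^2}\le\E\|X\|\int_\varepsilon^\kappa\frac{d\theta}\theta.\qedhere
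\]
\end{proof}

\subsection{Extension to Load Balancing}

\begin{theorem}\label{thm:lb}
Fractional load balancing with any submodular norm has an $O(\log^2m)$-competitive algorithm. For some submodular norm, every randomized algorithm has ratio $\Omega(\log^2m)$.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower}. For the upper bound, rescale the coordinates and job sizes so that $\|e_i\|=1$, which preserves submodularity. The result then follows from Theorem~\ref{thm:good}, Fact~\ref{fact:good}, and the next lemma.

\begin{lemma}
If a norm is $C$-good and $\|e_i\|=1$ for all $i$, then its dual is $(C\ln m+1)$-good.
\end{lemma}

\begin{proof}
Let $V\up t$ be a $[0,1]^m$-valued martingale with $\|V\up T\|_*\le B$. Let $\tau_i$ be the first time at which $V_i\up t\ge\delta$, and let $S=\{i:\tau_i\le T\}$. Choose $X\ge0$, as a function of $S$, with $\|X\|\le1$ and $\ip X{\one_S}=\|\one_S\|_*$. Then $X\in[0,1]^m$. Let $M$ be the coordinatewise maximum of the martingale $X\up t=\E[X\mid\cF_t]$. Goodness with $\varepsilon=1/m$ gives $\E\|M\|\le C\ln m+1$. Conditioning on $\cF_t$ twice,
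\begin{align*}
\delta\,\E\|\one_S\|_*&=\sum_{i,t}\E\big[\one_{\tau_i=t}\,\delta X_i\up t\big]\le\sum_{i,t}\E\big[\one_{\tau_i=t}X_i\up tV_i\up t\big]\\
&=\sum_{i,t}\E\big[\one_{\tau_i=t}X_i\up tV_i\up T\big]\le\E\ip M{V\up T}\le(C\ln m+1)B.
\end{align*}
This is \eqref{eq:weak} for the dual norm.
\end{proof}

\section*{AI Disclosure}
This paper, including its proofs, was produced by an AI model. It has not been independently refereed.

\appendix
\section{Missing Proofs}

\subsection{The Known $O(\sqrt m)$ Upper Bound}\label{app:john}

Extend the norm from $\R^m_+$ by taking absolute values. Its John ellipsoid is then invariant under sign changes. So some weighted $\ell_2$ norm $Q$ satisfies $Q(x)\le\|x\|\le\sqrt m\,Q(x)$. For load balancing, absorb the weights into the job sizes and use the $2$-competitive fractional algorithm for $\ell_2$ \cite{GKP12}, as is done in \cite{CIS26}.

For set cover, we may assume by doubling that a bound $B$ on the optimum is known. Play the running maximum $M$ of the posterior of the optimum, which is feasible. Doob's $L^2$ inequality in each coordinate gives $\E\,Q(M)^2\le4B^2$, so $\E\|M\|\le2\sqrt m\,B$. Now apply Fact~\ref{fact:minimax}.

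\subsection{Lower Bounds for Submodular Norms}\label{app:lower}

Let $H_n$ denote the $n$-th harmonic number. We recall the standard bound for set cover with $\ell_1$. Start with $G_1=[f]$, and after each step delete a uniformly random coordinate. The coordinate deleted after step $t$ has expected mass at least $1/(f-t+1)$. The expected cost is thus at least $H_f\ge\ln f$, while the optimum is $1$.

For Theorem~\ref{thm:lb}, we nest two copies of this process. Let $n=\lfloor m^{1/3}\rfloor$. Index the machines by $(g,s,j)\in[n]^3$, called group, stage, and slot, and add any spare machines to one group. The norm is the sum over groups of the maximum load in the group, which is submodular. Each job has size $1$ on its allowed machines and size $m$ elsewhere. As in Lemma~\ref{lem:game}, at the price of a factor $2$ we may assume that the algorithm uses only allowed machines.

Initially all groups are live. Stage $s=1,\dots,n$ starts with all slots live and has $n$ jobs. A job is allowed on $(g,s,j)$ if both $g$ and $j$ are live. After each job we delete a uniformly random live slot, and after each stage a uniformly random live group.

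Let $g_s$ be the group deleted after stage $s$, and let $j_s$ be the last slot deleted in that stage. When the $r$-th job of the stage is assigned, $(g_s,s,j_s)$ is uniform among its $(n-s+1)(n-r+1)$ allowed machines. So this machine has expected load $H_n/(n-s+1)$. The groups $g_s$ are distinct, so the expected cost is at least $H_n^2$. Offline, put every job in group $g_n$, in the slot deleted right after it. This costs $1$. \qed

\begin{thebibliography}{AHHM21}\small
\bibitem[AAA+03]{AAA03} N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. STOC, 2003.
\bibitem[ABFP13]{ABFP13} Y. Azar, U. Bhaskar, L. Fleischer, and D. Panigrahi. Online mixed packing and covering. SODA, 2013.
\bibitem[AHHM21]{AHHM21} N. Alon, S. Hanneke, R. Holzman, and S. Moran. A theory of PAC learnability of partial concept classes. FOCS, 2021.
\bibitem[ANR95]{ANR95} Y. Azar, J. Naor, and R. Rom. The competitiveness of on-line assignments. J. Algorithms, 1995.
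\bibitem[CIS26]{CIS26} Q. Chen, S. Im, and S. Sirri. Online load balancing under symmetric norms. arXiv:2612.37579, 2026.
\bibitem[GKP12]{GKP12} A. Gupta, R. Krishnaswamy, and K. Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. WAOA, 2012.
\bibitem[GN14]{GN14} A. Gupta and V. Nagarajan. Approximating sparse covering integer programs online. Math. Oper. Res., 2014.
\bibitem[KMPS25]{KMPS25} T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Integral online algorithms for set cover and load balancing with convex objectives. FOCS, 2025.
\bibitem[KMPS26]{KMPS26} T. Kesselheim, M. Molinaro, K. Patton, and S. Singla. Online algorithms via minimax and posterior matching. arXiv:2608.01616, 2026.
\bibitem[KMS23]{KMS23} T. Kesselheim, M. Molinaro, and S. Singla. Online and bandit algorithms beyond $\ell_p$ norms. SODA, 2023.
\bibitem[KMS24]{KMS24} T. Kesselheim, M. Molinaro, and S. Singla. Supermodular approximation of norms and applications. STOC, 2024. arXiv:2406.15180.
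\bibitem[NS17]{NS17} V. Nagarajan and X. Shen. Online covering with sum of $\ell_q$-norm objectives. ICALP, 2017.
\bibitem[Paj85]{Paj85} A. Pajor. \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann, 1985.
\bibitem[PRS23]{PRS23} K. Patton, M. Russo, and S. Singla. Submodular norms with applications to online facility location and stochastic probing. APPROX, 2023.
\bibitem[Qiu12]{Qiu12} Y. Qiu. On the UMD constants for a class of iterated $L_p(L_q)$ spaces. J. Funct. Anal., 2012.
\bibitem[Sch96]{Sch96} L. Schulman. Coding for interactive communication. IEEE Trans. Inform. Theory, 1996.
\bibitem[Yan91]{Yan91} M. Yannakakis. Expressing combinatorial optimization problems by linear programs. J. Comput. System Sci., 1991.
\end{thebibliography}

\end{document}
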